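\documentclass[11pt]{article}

\usepackage[a4paper]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On the Monotone Measure of Correlation and Noise Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Etesami and Gohari showed that the positive part of the concordant monotone correlation (CMC) tensorizes, as maximal correlation does. Maximal correlation has a stronger property. If independent pairs have maximal correlation at most $\rho$, then the covariance of two functions is at most the geometric mean of their noise stabilities with parameter $\rho$. We ask how much of this survives for monotone functions when only the CMC is at most $\rho<1$. On finite totally ordered alphabets, the bound holds with some parameter below one. However, it fails with parameter $\rho$ when $\rho$ is small: we prove that the best parameter is $(\frac12+o(1))\rho\ln(1/\rho)$ as $\rho\to0$. On partially ordered alphabets no parameter below one works, for any $\rho>0$. When one side is unordered, the correlation in degree $d$ is at most $\rho/\sqrt{\rho^2+d(1-\rho^2)}$, and this is attained for every $d$ if $\rho^{-2}\geq3$ is an integer.
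\end{abstract}

\section{Introduction}

The \emph{maximal correlation} of two random variables on finite alphabets is
$$\rho_m(X;Y)=\max_{f,g}\frac{\Cov(f(X),g(Y))}{\sqrt{\Var f(X)\Var g(Y)}}.$$
When the alphabets are ordered, one may allow only monotone (that is, non-decreasing) $f$ and $g$. This gives the \emph{concordant monotone correlation} (CMC) $\rho_r(X;Y)$ of Kimeldorf, May and Sampson \cite{KMS}. Etesami and Gohari \cite{EG} extend it to partial orders and prove a tensorization theorem: if the pairs $(X_i,Y_i)$ are independent, $\rho\geq0$ and $\rho_r(X_i;Y_i)\leq\rho$ for all $i$, then
\begin{equation}\label{eq:EG}
\Cov(f(X^n),g(Y^n))\leq\rho\sqrt{\Var f\,\Var g}
\end{equation}
for all $f$ and $g$ that are monotone in each coordinate.

Maximal correlation tensorizes in a finer way. Write $f=\sum_d f^{=d}$ for the Efron--Stein decomposition of $f(X^n)$, grouped by degree. Let $\tilde X^n$ be obtained from $X^n$ by keeping each coordinate with probability $\theta$ and resampling it otherwise, and let $T_\theta f=\E[f(\tilde X^n)|X^n]$. The (centered) \emph{noise stability} of $f$ is
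$$S_\theta(f)=\Cov(f(X^n),f(\tilde X^n))=\sum_{d\geq1}\theta^d\,\E[(f^{=d})^2].$$
If $\rho_m(X_i;Y_i)\leq\theta$ for all $i$, then conditional expectation given $X^n$ preserves degrees and contracts degree $d$ by a factor $\theta^d$ in $L^2$ \cite[Props.~2.11, 2.12]{Mossel}. Hence, for all $f$ and $g$,
\begin{equation}\label{eq:main}
\Cov(f(X^n),g(Y^n))\leq\sqrt{S_\theta(f)\,S_\theta(g)}.
\end{equation}

Can \eqref{eq:EG} be improved to \eqref{eq:main}? For $0<\rho<1$, let $\Lambda(\rho)$ be the least $\theta\in[0,1]$ such that \eqref{eq:main} holds for all $n$, all independent pairs on finite totally ordered alphabets with CMC at most $\rho$, and all monotone $f$ and $g$. There are two reasons to study $\Lambda$.

1. We have $S_\theta(f)\leq\theta\Var f$, so $\Lambda(\rho)\geq\rho$. Equality would strengthen \eqref{eq:EG}. It would also mean that for a monotone function, no coupling with CMC $\rho$ is more stable than resampling with parameter $\rho$.

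2. CMC can be less than one even when $Y$ is a bijective function of $X$. If $\Lambda(\rho)<1$, then such deterministic maps destroy positive correlation for monotone functions that are noise sensitive in the sense of \cite{BKS}. Inequality \eqref{eq:EG} does not detect this.

\vspace{0.2cm}
Tensorization of maximal correlation goes back to Witsenhausen \cite{Wit}. Quantitative forms of the FKG inequality bound the covariance of monotone functions of the same input from below; see \cite{KKM,DNS}. Apart from \cite{EG}, the work closest to ours compares maximal correlation with the correlation of events \cite{BBJ,Peyre}. Peyre \cite{Peyre} proves that if all pairs of events have correlation at most $\rho$ in absolute value, then $\rho_m\leq\rho(1+\ln(1/\rho))$, and that this is sharp. Our upper bounds start from his extremal distribution, the Chogosov law. That law gives no nontrivial lower bound on $\Lambda$, because its CMC equals its maximal correlation. We know of no earlier bounds on $\Lambda$ beyond $\rho\leq\Lambda(\rho)\leq1$.

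Throughout, $L=\ln(1/\rho)$. Our results are as follows.

(a) $\Lambda(\rho)\leq\rho(1+L)<1$ for all $0<\rho<1$ (Theorem~\ref{thm:all}). This is a short combination of known tools.

(b) $\Lambda(\rho)\geq\frac12\rho L-O(\rho\ln L)$ as $\rho\to0$, even for i.i.d.\ pairs and $f=g$ (Theorem~\ref{thm:lower}). So the direct analogue of \eqref{eq:main} is false, and it remains false if $\rho$ is multiplied by any constant.

(c) $\Lambda(\rho)\leq\frac12\rho L+O(\rho L^{2/3})$ as $\rho\to0$ (Theorem~\ref{thm:upper}). With (b), this gives the main result:
$$\Lambda(\rho)=\Big(\frac12+o(1)\Big)\,\rho\ln\frac1\rho\qquad(\rho\to0).$$

(d) For partial orders, \eqref{eq:main} fails for every $\rho>0$ and $\theta<1$ (Example~\ref{ex:parity}). When one side is unordered, the correlation decays as $d^{-1/2}$ in the degree $d$, and this rate is optimal (Theorem~\ref{thm:poset}).

\section{Tensorization by degree}

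\subsection{Covariance kernels}

The letters $U$ and $V$ denote uniform variables on $[0,1]$, and $K$ denotes absolute constants that may differ between occurrences. The \emph{kernel} of a pair $(U,V)$ is $D(u,v)=\Pr(U\leq u,V\leq v)-uv$. Hoeffding's identity \cite{Lehmann} states that, for $f$ and $g$ of bounded variation,
$$\Cov(f(U),g(V))=D[f,g]:=\iint D(u,v)\,df(u)\,dg(v).$$
For any continuous $D$ on $[0,1]^2$, let $\|D\|$ be the supremum of $|D[f,g]|$ over step functions of variance one. Put
$$s(u)=\sqrt{u(1-u)},\qquad \xi=\ln\frac{u}{1-u},\qquad\eta=\ln\frac{v}{1-v},\qquad\tau(u,v)=\frac{\rho}{s(u)s(v)}.$$
Then $du=s(u)^2d\xi$. Variances are given by the kernel of $(U,U)$, which is
\begin{equation}\label{eq:var}
\min(u,v)-uv=s(u)s(v)e^{-|\xi-\eta|/2}.
\end{equation}

Let $(X,Y)$ be totally ordered with $\rho_r(X;Y)\leq\rho$. Split $[0,1]$ into consecutive intervals of lengths $p(x)$, and draw $U$ uniformly from the interval of $X$. Draw $V$ from $Y$ in the same way, with independent randomness. If $f$ is monotone, then $\E[f(U)|X]$ is monotone and has no larger variance. Therefore
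\begin{equation}\label{eq:cmc}
D[f,g]\leq\rho\sqrt{\Var f\,\Var g}\quad\text{for all bounded monotone $f,g$}.
\end{equation}
In particular $D(u,v)\leq\rho s(u)s(v)$. A monotone function of $X^n$ is a monotone step function of $U^n$ (constant on the boxes of a finite grid) with the same noise stability. So for upper bounds we may work with pairs satisfying \eqref{eq:cmc}.

The next lemma is the usual replacement argument for the concordance order.

\begin{lemma}\label{lem:replace}
Let $(U_i,V_i)$ be independent pairs with kernels $D_i$, and let $(U_i',V_i')$ be independent pairs with kernels $D_i'\geq D_i$. For monotone step functions,
$$\Cov(f(U^n),g(V^n))\leq\Cov(f(U'^n),g(V'^n)).$$
If $\|D_i'\|\leq\theta\leq1$ for all $i$, both sides are at most $\sqrt{S_\theta(f)S_\theta(g)}$.
\end{lemma}
\begin{proof}
Replace the pairs one at a time. Given all other pairs, $f$ and $g$ are monotone functions of one variable, so by Hoeffding's identity $\E[fg]$ does not decrease. The means do not change. For the last claim, apply \eqref{eq:main} to the pairs $(U_i',V_i')$ rounded to the grid. These have maximal correlation at most $\theta$.
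\end{proof}

\subsection{A bound for every $\rho$}

\begin{theorem}\label{thm:all}
For $0<\rho<1$ we have $\Lambda(\rho)\leq\rho(1+L)<1$.
\end{theorem}
\begin{proof}
Every kernel is at most $\min(u,v)-uv$. So a kernel with $D\leq\rho s(u)s(v)$ is at most
$$D^*_\rho(u,v)=s(u)s(v)k_\rho(\xi-\eta),\qquad k_\rho(t)=\min(\rho,e^{-|t|/2}).$$
The theorem now follows from Lemma~\ref{lem:replace} and the lemma below.
\end{proof}

The distribution with kernel $D^*_\rho$ is the Chogosov law of \cite{Peyre}. We prove the properties that we need, since the computations are used again in Section~\ref{sec:upper}.

\begin{lemma}\label{lem:chog}
$D^*_\rho$ is the kernel of a pair, and $\|D^*_\rho\|\leq\rho(1+L)$. In the band $|\xi-\eta|<2L$ this pair has a density $c^*\geq\tau/4+(1-\rho^2)/2$.
\end{lemma}
\begin{proof}
Fix $v$. As $u$ increases, $v+\partial_vD^*_\rho$ equals $0$ before the band, $v+\rho s(u)s'(v)$ in the band, and $1$ after it. In the band $\rho s(u)s(v)\leq\min(v,1-v)$, so $\rho s(u)|s'(v)|\leq\frac12$. Since $s'(v)$ has the sign of $\frac12-v$, the middle expression lies in $[0,1]$. From $1/s(u)=2\cosh(\xi/2)$ and $s'(u)=-\sinh(\xi/2)$, its derivative in $u$ is
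$$c^*=1+\rho s'(u)s'(v)=1+\frac\tau4-\rho\cosh\frac{\xi-\eta}2\geq\frac\tau4+\frac{1-\rho^2}{2}.$$
Thus $v+\partial_vD^*_\rho$ is a distribution function in $u$. Using it as the conditional law of $U$ given $V=v$ gives the required pair.

Next, let $k$ be continuous and integrable, and suppose that $k/4-k''$ is a finite signed measure $\mu$. We claim that
\begin{equation}\label{eq:fourier}
\|s(u)s(v)k(\xi-\eta)\|\leq|\mu|(\mathbb R).
\end{equation}
Let $m_f$ be the image of the measure $s\,df$ under $u\mapsto\xi$. In terms of Fourier transforms, the bilinear form in \eqref{eq:fourier} is
$$\frac1{2\pi}\int\frac{\hat\mu(z)\,\overline{\hat m_f(z)}\,\hat m_g(z)}{1/4+z^2}\,dz.$$
By \eqref{eq:var}, $\Var f$ is the case $\mu=\delta_0$, $g=f$. So \eqref{eq:fourier} follows from Cauchy--Schwarz. For $k=k_\rho$, the measure $\mu$ has density $\rho/4$ on $[-2L,2L]$ and atoms of mass $\rho/2$ at $\pm2L$. Its total mass is $\rho(1+L)$.
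\end{proof}

\begin{example}
Fix $k\geq2$. Let $X$ be uniform on $\{0,\dots,k-1\}$ and $Y=X+1\bmod k$, as in \cite[Example 3]{EG}. Here $\rho_m=1$. But $\rho_r<1$, since monotone functions with $f(X)=g(Y)$ satisfy $f(k-1)=g(0)\leq g(1)=f(0)$ and are therefore constant. Let $f_n,g_n$ be balanced monotone Boolean functions. By \eqref{eq:EG}, $\Pr(f_n(X^n)\neq g_n(Y^n))$ is bounded away from zero. If $f_n$ is noise sensitive, meaning that $S_\theta(f_n)\to0$ for each $\theta<1$, then Theorem~\ref{thm:all} improves this bound to $\frac12-o(1)$.
\end{example}

\section{A lower bound on the noise parameter}

The pair that we construct has $m$ short windows $I_1,\dots,I_m$ in $[0,1]$. On $I_i\times I_j$ its kernel is positive only inside a product of two sparse sets, and different values of $j$ use disjoint subsets of $I_i$. A function of one variable must divide its increase on $I_i$ among these subsets, which keeps the CMC small. A function of many variables can infer the relevant $j$ from the fine digits of its inputs and adapt to it. We show that it can do so using only maxima and minima, which preserve monotonicity.

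\begin{theorem}\label{thm:lower}
There is an absolute constant $K$ with the following property. For every sufficiently small $\rho$, there are a pair $(X,Y)$ with uniform marginals on a finite totally ordered set and with $\rho_r(X;Y)\leq\rho$, an integer $n\leq L^K$, and a monotone $f$, such that for i.i.d.\ copies of the pair
$$\Cov(f(X^n),f(Y^n))>S_\theta(f),\qquad\theta=\tfrac12\rho L-K\rho\ln L.$$
\end{theorem}

\begin{proof}
It suffices to find a pair $(U,V)$ satisfying \eqref{eq:cmc} and a bounded monotone $f$ satisfying the strict inequality. Indeed, we may then round $U$ and $V$ to a fine dyadic grid and replace $f$ by its averages over the boxes. These averages are monotone and converge to $f$ in $L^2$, and the rounded pair has CMC at most $\rho$.

\emph{Parameters.} Let
$$M=\lceil L\rceil^4,\qquad n=M^{30},\qquad H=L-50\ln M,\qquad m=\lfloor2HL\rfloor\leq2\sqrt M.$$
We write $a\approx b$ for $a=(1+O(M^{-1/2}))b$. Note that $e^{-M}$ is smaller than any fixed power of $\rho$ when $\rho$ is small.

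For $1\leq i\leq m$, put $\xi_i=-H+(i-1)/L$, and let $I_i=[u_i,u_i']$ be the set of $u$ with $\xi_i\leq\xi\leq\xi_i+1/M$. Put $s_i=\sqrt{u_i(1-u_i')}$. Then $s(u)\approx s_i$ on $I_i$, $s_i^2\geq e^{-H}/5$, and $|I_i|=(e^{1/M}-1)s_i^2$. Let $J_i$ be the concentric interval of length $3|I_i|$. The $J_i$ are disjoint. Let $\chi_i$ equal $1$ on $I_i$ and $0$ outside $J_i$, and be linear in between.

Let $\sigma_i=1$ if $\xi_i\geq0$, and $\sigma_i=-1$ otherwise. Choose an integer power $t_i$ of $M$ with $M^{-3}<t_is_i\leq M^{-1}$, whose exponent is even if $\sigma_i=1$ and odd if $\sigma_i=-1$. Set $\lambda_{ij}=\rho t_it_j$. Since $\rho e^H=M^{-50}$,
\begin{equation}\label{eq:sizes}
\rho M^{-6}\leq\lambda_{ij}\leq M^{-50},\qquad \rho t_i/s_i\leq M^{-50}.
\end{equation}

\emph{The pair.} Define the integer $a_{ij}$ by $M^{10}\lambda_{ij}\leq M^{-a_{ij}}<M^{11}\lambda_{ij}$. Identify $I_i$ affinely with $[0,1]$ and expand its points in base $M$. An $(i,j)$-\emph{cell} is a subinterval of $I_i$ obtained by fixing the first $a_{ij}$ digits. Call it \emph{good} if its first digit is neither $0$ nor $M-1$ and, for each $k$ with $a_{ik}<a_{ij}$, its digit in position $a_{ik}+1$ is not $k$. At most a fraction $(m+2)/M$ of the $(i,j)$-cells are not good.

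In each good $(i,j)$-cell, place a symmetric tent of height one on the subinterval whose next digit is $j$. Let $w_{ij}$ be the sum of these tents. By the definition of a good cell, the sets $W_{ij}=\{w_{ij}>0\}$ are pairwise disjoint. Define
$$D(u,v)=\rho\sum_{i,j}s_is_j\big[w_{ij}(u)\chi_j(v)+\chi_i(u)w_{ji}(v)-\chi_i(u)\chi_j(v)\big].$$
On $J_i\times J_j$ we have
$$|\partial_u\partial_vD|\leq\frac{5\rho s_is_jM^{a_{ij}+1}}{|I_i||I_j|}\leq5M^{a_{ij}+9}\lambda_{ij}\leq\frac5M.$$
So $1+\partial_u\partial_vD$ is the density of a symmetric pair $(U,V)$ with kernel $D$.

On $J_i\times J_j$ the bracket equals $\chi_i(u)\chi_j(v)(w_{ij}(u)+w_{ji}(v)-1)$. This is at most $1$, and it can be positive only on $W_{ij}\times W_{ji}$. Hence, for monotone $f$ and $g$,
$$D[f,g]\leq\rho\sum_{i,j}s_i\,df(W_{ij})\cdot s_j\,dg(W_{ji}).$$
The kernel \eqref{eq:var} is non-negative, and it is at least $s_i^2$ on $I_i\times I_i$. Thus $\Var f\geq\sum_{i,j}s_i^2\,df(W_{ij})^2$, and likewise for $g$. Cauchy--Schwarz gives \eqref{eq:cmc}.

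\emph{The function.} Let $\nu_i$ be the uniform probability measure on $I_i$. Put $\pi_i(u)=\nu_i([0,u])$ if $\sigma_i=1$, and $\pi_i(u)=\nu_i((u,1])$ if $\sigma_i=-1$. Define
\begin{equation}\label{eq:phi}
\phi_i=1+\frac{t_i}{s_i}(\pi_i-\E\pi_i),\qquad\Phi_i(U^n)=\prod_{l=1}^n\phi_i(U_l).
\end{equation}
Then $\E\phi_i=1$ and $d\phi_i=\sigma_i(t_i/s_i)\nu_i$. Also $\E\pi_i\leq3s_i^2$, so $\phi_i\geq\frac12+(t_i/s_i)\pi_i$. The main step is the following modification of $\Phi_i$.

\begin{lemma}\label{lem:adapt}
There are functions $F_1,\dots,F_m$ on $[0,1]^n$ such that $\sigma_iF_i$ is monotone, $0\leq F_i\leq e\,\Phi_i$, $\E|F_i-\Phi_i|=O(e^{-M})$, and for all $i,j$,
$$\sigma_i\sigma_j\big(\E[F_i(U^n)F_j(V^n)]-1\big)\geq(1-O(M^{-1/2}))\,n\lambda_{ij}.$$
\end{lemma}

Take $f=\sum_i\sigma_iF_i/t_i$, which is bounded and monotone. Since $\E F_i=1+O(e^{-M})$, the lemma gives
\begin{equation}\label{eq:covlow}
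\Cov(f(U^n),f(V^n))\geq(1-O(M^{-1/2}))\,n\rho m^2.
\end{equation}
Now let $\rho\leq\theta\leq\rho L$. By \eqref{eq:sizes}, $T_\theta\Phi_i\leq(1+\theta t_i/s_i)^n\leq2$, and so $T_\theta F_i\leq2e$. As $T_\theta$ is self-adjoint,
$$\E[F_i\,T_\theta F_j]=\E[\Phi_i\,T_\theta\Phi_j]+O(e^{-M})=\big(1+\theta\Cov(\phi_i(U),\phi_j(U))\big)^n+O(e^{-M}).$$
By \eqref{eq:var}, $\Cov(\phi_i(U),\phi_j(U))\approx\sigma_i\sigma_jt_it_je^{-|i-j|/(2L)}$. Moreover $n\theta t_it_j\leq LM^{-20}$, so we may expand the $n$th power to first order. This gives
$$S_\theta(f)\approx n\theta\sum_{i,j}e^{-|i-j|/(2L)}\leq n\theta m(4L+1).$$
Comparing with \eqref{eq:covlow}, the covariance exceeds $S_\theta(f)$ whenever $\theta$ is below
$$(1-O(1/L))\frac{\rho m}{4L}=\tfrac12\rho L-O(\rho\ln L).$$
This proves the theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adapt}]
Obtain $\nu_{ik}$ from $\nu_i$ by moving the mass of each good $(i,k)$-cell to the peak of its tent. Define $\pi_{ik}$ and $\phi_{ik}$ as in \eqref{eq:phi}, with $\nu_{ik}$ in place of $\nu_i$. We have $|\pi_{ik}-\pi_i|\leq M^{-a_{ik}}$. This difference vanishes outside the good cells, and on them $\pi_i\geq1/M$. The lower bound on $\phi_i$ therefore gives $|\phi_{ik}/\phi_i-1|\leq(M+2)M^{-a_{ik}}$. Hence $\ell_{ik}=\ln(\phi_{ik}/\phi_i)$ satisfies
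\begin{equation}\label{eq:ell}
|\ell_{ik}|\leq M^{13}\lambda_{ik},\qquad \ell_{ik}=\phi_{ik}/\phi_i-1+O(M^{-24}\lambda_{ik}).
\end{equation}

Put $\Delta_{ik}=\sum_{l=1}^n\ell_{ik}(U_l)$ and $\kappa_{ik}=n\lambda_{ik}/\sqrt M$. Define $R_i$ by starting from $R=0$, going through $k=1,\dots,m$ in non-decreasing order of $t_k$, and updating
$$R\leftarrow\begin{cases}\max(R,\ \Delta_{ik}-\kappa_{ik})&\text{if }\sigma_k=\sigma_i,\\ \min(R,\ \Delta_{ik}+\kappa_{ik})&\text{if }\sigma_k\neq\sigma_i.\end{cases}$$
Let $F_i=\Phi_ie^{R_i}$. Since $\Phi_ie^{\Delta_{ik}}=\prod_l\phi_{ik}(U_l)$, the function $F_i$ is built by maxima and minima from functions that are all non-decreasing (if $\sigma_i=1$) or all non-increasing (if $\sigma_i=-1$). So $\sigma_iF_i$ is monotone. By \eqref{eq:sizes} and \eqref{eq:ell}, $|R_i|\leq1$.

We will draw the inputs i.i.d.\ from several tilted laws. Under any such law, Hoeffding's inequality and \eqref{eq:ell} show that $\Delta_{ik}$ differs from its mean by more than $n\lambda_{ik}/M$ with probability at most $2e^{-M^2/2}$. Call the inputs \emph{typical} if this happens for no $k$. They are typical with probability at least $1-e^{-M}$.

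First use the density $\phi_i$. Then $\phi_{ik}/\phi_i$ has mean one. So typical inputs have $|\Delta_{ik}|\leq2n\lambda_{ik}/M\leq\kappa_{ik}$ for all $k$, and hence $R_i=0$. This proves $\E|F_i-\Phi_i|=O(e^{-M})$.

Next let $\mu_{ij}$ be the law of $(U,V)$ tilted by $\phi_i(u)\phi_j(v)/Z_{ij}$, where $Z_{ij}=\E[\phi_i(U)\phi_j(V)]$. Hoeffding's identity gives
$$\E[\phi_{ik}(U)\phi_j(V)]=1+\sigma_i\sigma_j\lambda_{ij}\Big(\int w_{ij}\,d\nu_{ik}+\int w_{ji}\,d\nu_j-1\Big).$$
The same formula with $\nu_i$ in place of $\nu_{ik}$ gives $Z_{ij}$. Since $\int w_{ij}\,d\nu_i\leq1/M$ for all $i,j$, we get $\ln Z_{ij}\approx-\sigma_i\sigma_j\lambda_{ij}$ and
$$\E_{\mu_{ij}}\Big[\frac{\phi_{ik}(U)}{\phi_i(U)}-1\Big]=\frac{\sigma_i\sigma_j\lambda_{ij}}{Z_{ij}}\Big(\int w_{ij}\,d\nu_{ik}-\int w_{ij}\,d\nu_i\Big).$$
The right side is at most $2\lambda_{ij}$ in absolute value. For $k=j$ it is $\approx\sigma_i\sigma_j\lambda_{ij}$, because $\int w_{ij}\,d\nu_{ij}$ is the fraction of good cells. Thus typical inputs under $\mu_{ij}$ satisfy
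$$\Delta_{ij}\approx\sigma_i\sigma_jn\lambda_{ij},\qquad|\Delta_{ik}|\leq4n\lambda_{ik}/M\quad\text{whenever }t_k\geq Mt_j.$$

Suppose $\sigma_j=\sigma_i$. After update $j$ we have $R\geq\Delta_{ij}-\kappa_{ij}\approx n\lambda_{ij}$. Later maxima do not decrease $R$. A later minimum has $\sigma_k\neq\sigma_j$, so $t_k\geq Mt_j$ by the parity of the exponents. Then
$$\Delta_{ik}+\kappa_{ik}\geq n\lambda_{ik}(M^{-1/2}-4M^{-1})\geq n\lambda_{ij},$$
and the lower bound on $R$ survives. If $\sigma_j\neq\sigma_i$, the same argument applies to $-R$. In both cases
$$\sigma_i\sigma_jR_i(U^n)\geq(1-O(M^{-1/2}))\,n\lambda_{ij}.$$
By symmetry the same bound holds for $R_j(V^n)$ with probability at least $1-e^{-M}$. Finally,
$$\E[F_i(U^n)F_j(V^n)]=\E_{\mu_{ij}^{\otimes n}}\big[e^G\big],\qquad G=n\ln Z_{ij}+R_i(U^n)+R_j(V^n).$$
Here $|G|\leq3$, and $\sigma_i\sigma_jG\geq(1-O(M^{-1/2}))n\lambda_{ij}$ with probability at least $1-2e^{-M}$. Since $\rho\leq n\lambda_{ij}\leq M^{-20}$, the last claim of the lemma follows.
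\end{proof}

\section{A matching upper bound}\label{sec:upper}

Theorem~\ref{thm:all} uses the bound $D\leq\rho s(u)s(v)$ on the whole band $|\xi-\eta|\leq2L$, whereas the construction above lies in the square $|\xi|,|\eta|\leq L$. We show that the rest of the band contributes only lower order terms.

\begin{theorem}\label{thm:upper}
As $\rho\to0$, $\Lambda(\rho)\leq\frac12\rho L+O(\rho L^{2/3})$.
\end{theorem}

\begin{proof}
Write $\bar f=f-\E f$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2[0,1]$. We use the following lemma.

\begin{lemma}\label{lem:split}
Let $\rho$ be sufficiently small, and let $(U,V)$ satisfy \eqref{eq:cmc}. There is a pair $(U',V')$ with kernel $D'\geq D$ such that, for all step functions,
$$D'[f,g]=\langle\bar f,N\bar g\rangle+\langle\bar f,P\bar g\rangle+\langle\tilde P\bar f,\bar g\rangle.$$
Here $N$ is an operator of norm at most $\theta_0=\frac12\rho L+K\rho L^{2/3}$. The operator $P$ has the form $Pg(u)=\int p(u,v)g(v)\,dv$ with $p\geq0$ and
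\begin{equation}\label{eq:P}
\int p\,dv\leq K,\qquad\int p\,du\leq K\rho,\qquad\|P(\one_{[0,v]}-v)\|_2^2\leq K\rho^2L^{1/3}s(v)^2\quad\text{for all }v.
\end{equation}
The operator $\tilde P$ has the same properties.
\end{lemma}

Let $\lambda=\rho L^{2/3}$. Then $\E[f(U')g(V')]$ is the inner product of
$$Af=\Big(\E f,\ \sqrt{\theta_0}\,\bar f,\ \sqrt\lambda\,\bar f,\ \frac{\tilde P\bar f}{\sqrt\lambda}\Big)\quad\text{and}\quad Bg=\Big(\E g,\ \frac{N\bar g}{\sqrt{\theta_0}},\ \frac{P\bar g}{\sqrt\lambda},\ \sqrt\lambda\,\bar g\Big).$$
Construct such maps $A_i,B_i$ for each coordinate. For monotone step functions of $n$ variables with mean zero, Lemma~\ref{lem:replace} and Cauchy--Schwarz give
$$\E[f(U^n)g(V^n)]\leq\|(A_1\otimes\dots\otimes A_n)f\|\cdot\|(B_1\otimes\dots\otimes B_n)g\|.$$
We bound the second factor; the first is handled in the same way.

Put $\theta_1=\theta_0+\lambda$. In one coordinate, $\|Bg\|^2\leq Q(g,g)$ for \emph{all} step functions, where
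$$Q(g,h)=\E g\,\E h+\theta_1\langle\bar g,\bar h\rangle+\lambda^{-1}\langle P\bar g,P\bar h\rangle.$$
Inequalities between positive semidefinite forms are preserved by tensor products. So the square of the second factor is at most $(Q_1\otimes\dots\otimes Q_n)(g,g)$.

The point is that $Q(g,h)=\E[g(V)h(\tilde V)]$ for a pair $(V,\tilde V)$ of uniform variables. With probability $\theta_1$, let $\tilde V=V$. Otherwise, draw the pair from the density
$$1+\frac1{\lambda(1-\theta_1)}\int\bar p(u,v)\,\bar p(u,\tilde v)\,du,\qquad\bar p(u,v)=p(u,v)-\int p(u,v')\,dv'.$$
By $p\geq0$ and the first two bounds in \eqref{eq:P}, the integral over $u$ is at least $-K\rho$. Since $\rho=o(\lambda)$, this is indeed a density. By the third bound and Cauchy--Schwarz, its kernel is at most $\rho's(v)s(\tilde v)$ with $\rho'=K\rho L^{-1/3}$, and hence at most $D^*_{\rho'}$. The kernel of $(V,\tilde V)$ is therefore at most
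$$\theta_1(\min(v,\tilde v)-v\tilde v)+(1-\theta_1)D^*_{\rho'}(v,\tilde v).$$
By Lemma~\ref{lem:chog}, this is the kernel of a pair, and its norm is at most
$$\theta:=\theta_1+\rho'(1+\ln(1/\rho'))=\tfrac12\rho L+O(\rho L^{2/3}).$$
Since $g$ is monotone with mean zero, a second use of Lemma~\ref{lem:replace} gives $(Q_1\otimes\dots\otimes Q_n)(g,g)\leq S_\theta(g)$. This proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Put $b=L^{1/3}$, $\delta=\rho e^{-b}$ and $D^*=D^*_\rho$.

\emph{Step 1: a majorant for small $u$.} Let
$$\beta(u,v)=\max_{u\leq u'\leq1}D(u',v)/u'.$$
Then $0\leq\beta\leq\min(1,\rho s(v)/\sqrt u)$, and $\beta(u,v)+v$ is non-decreasing in $v$. For fixed $v$, the function $f=-\beta(\cdot,v)$ is continuous and monotone, vanishes at $1$, and is locally constant wherever $D(u,v)\neq u\beta(u,v)$. Hence $\int D(u,v)\,df(u)=-\int u\beta\,d\beta=\frac12\int\beta^2du$. Applying \eqref{eq:cmc} to $f$ and $g=\one_{(v,1]}$ gives
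\begin{equation}\label{eq:beta}
\|\beta(\cdot,v)\|_2\leq2\rho s(v).
\end{equation}

To limit the upward slope in $v$, set $\Theta(v)=\sqrt\delta\,v+2\rho\sqrt v$ and
$$\gamma(u,v)=\max_{v\leq v'\leq1}\Big\{\beta(u,v')-\frac{\Theta(v')-\Theta(v)}{\sqrt u}\Big\}\geq\beta(u,v).$$
Clearly $\gamma-\Theta(v)/\sqrt u$ is non-increasing in $v$. Also $\gamma+v$ is non-decreasing. To see this, take $v_1<v_2$ and a maximizer $v'$ for $v_1$. If $v'\geq v_2$, then $\gamma(u,v_2)\geq\gamma(u,v_1)$. Otherwise $\gamma(u,v_2)+v_2\geq\beta(u,v')+v'\geq\gamma(u,v_1)+v_1$. Thus, almost everywhere,
\begin{equation}\label{eq:slope}
-1\leq\partial_v\gamma\leq\sqrt{\delta/u}+\rho/\sqrt{uv}.
\end{equation}

A maximizer $v'$ satisfies $\Theta(v')-\Theta(v)\leq\rho s(v')\leq\rho\sqrt{v'}$. This gives $v'\leq4v$, then $s(v')\leq2s(v)$, and then $v'\leq v^*:=\min(1,\,4v,\,v+2\rho s(v)/\sqrt\delta)$. Consequently
\begin{equation}\label{eq:gamma}
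\gamma(u,v)\leq2\rho s(v)/\sqrt u,\qquad\gamma(u,v)\leq\beta(u,v^*)+2\rho s(v)/\sqrt\delta.
\end{equation}
Use the first bound for $\delta\leq u\leq\rho$. For $u\leq\delta$, use the second, together with \eqref{eq:beta} and $s(v^*)\leq2s(v)$. We obtain
\begin{equation}\label{eq:column}
\int_0^\rho\gamma(u,v)^2\,du\leq Kb\rho^2s(v)^2.
\end{equation}
Our majorant is $D_1(u,v)=\int_0^u\gamma(t,v)\,dt\geq u\beta(u,v)\geq D(u,v)$.

\emph{Step 2: the pair $(U',V')$.} Let
$$\Omega_1=\{\xi\leq-L,\ 0\leq\eta-\xi\leq2L\}.$$
Let $\Omega_2,\Omega_3,\Omega_4$ be its images under $(u,v)\mapsto(1-u,1-v)$, $(v,u)$ and $(1-v,1-u)$, respectively. These four regions and the square $|\xi|,|\eta|\leq L$ tile the band. Let $\Sigma$ be the part of the band where
$$|\xi-\eta|\leq b,\quad\text{or}\quad|\xi-\eta|\geq2L-b,\quad\text{or}\quad L\leq\max(|\xi|,|\eta|)\leq L+b.$$
Fix a smooth non-decreasing $h$ with $h=0$ on $(-\infty,0]$ and $h=1$ on $[1,\infty)$, and put
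$$w_1=h\Big(\frac{-L-\xi}b\Big)\,h\Big(\frac{\eta-\xi}b\Big)\,h\Big(\frac{2L-\eta+\xi}b\Big).$$
Then $w_1$ vanishes outside $\Omega_1$ and equals $1$ on $\Omega_1\setminus\Sigma$. The three symmetries preserve \eqref{eq:cmc}. Applying the construction to the transformed pairs, and transforming back, gives $w_j$ and $D_j\geq D$ for $j=2,3,4$. For a small $\varepsilon>0$, define
$$D'=D^*+(1-\varepsilon)\sum_{j=1}^4w_j(D_j-D^*).$$
At every point this is a convex combination of majorants of $D$, so $D'\geq D$. It is continuous and vanishes on the boundary of $[0,1]^2$. To show that it is the kernel of a pair, it suffices by symmetry to check that $1+\partial_u\partial_vD'\geq0$ inside $\Omega_1$.

There $u\leq\rho$. The derivatives of $w_1$ vanish outside $\Sigma$ and satisfy
$$|\partial_uw_1|\leq\frac K{bu},\qquad|\partial_vw_1|\leq\frac K{b\,s(v)^2},\qquad|\partial_u\partial_vw_1|\leq\frac K{bu\,s(v)^2}.$$
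Expand $\partial_u\partial_v(w_1D_1)$ and $\partial_u\partial_v(w_1D^*)$ by the product rule. By \eqref{eq:gamma} and $D^*=\rho s(u)s(v)$, every term containing a derivative of $w_1$ is $O(\tau/b)\one_\Sigma$, except possibly $\partial_uw_1\,\partial_vD_1$. For this term, \eqref{eq:slope} gives
$$-1\leq\partial_vD_1/u\leq2\sqrt{\delta/u}+2\tau.$$
The derivative $\partial_uw_1$ can be negative only if $\xi\geq-L-b$ or $\eta-\xi\leq b$. In the first case $u\geq\delta/2$. In the second case $v\leq e^bu$, so $\tau\geq\delta/u$. Either way $\sqrt{\delta/u}\leq2(1+\tau)$, and so
\begin{equation}\label{eq:cross}
\partial_uw_1\,\partial_vD_1\geq-\frac Kb(1+\tau)\one_\Sigma.
\end{equation}
Since $1+\partial_u\partial_vD_1\geq0$ by \eqref{eq:slope}, we find
$$1+\partial_u\partial_vD'\geq\varepsilon c^*-\frac Kb(1+\tau).$$
By Lemma~\ref{lem:chog}, $c^*\geq(1+\tau)/4$. So the right side is non-negative for a suitable $\varepsilon=O(1/b)$.

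\emph{Step 3: the terms of small norm.} With $W=\sum_jw_j$,
\begin{equation}\label{eq:three}
D'=\varepsilon D^*+(1-\varepsilon)(1-W)D^*+(1-\varepsilon)\sum_jw_jD_j.
\end{equation}
The first term has norm $O(\rho L/b)$. To treat the others, note that if a kernel $E$ vanishes on the boundary and has an integrable mixed derivative, then $E[f,g]=\iint(\partial_u\partial_vE)f(u)g(v)\,du\,dv$. The isometry $f\mapsto sf$ from $L^2(du)$ to $L^2(d\xi)$ turns the integral kernel $\tau\one_\Gamma$ into $\rho\one_\Gamma$, for any set $\Gamma$. When $\Gamma$ is the square $|\xi|,|\eta|\leq L$, this operator has norm $2\rho L$. When $\Gamma\subseteq\Sigma$, its norm is $O(\rho\sqrt{bL})$, because $\Sigma$ is covered by four rectangles of size $b\times O(L)$ and three diagonal strips of width $O(b)$.

Let $\omega(t)=h(2L-|t|)$. Then
$$(1-W)D^*=s(u)s(v)\,(k_\rho-\rho\omega)(\xi-\eta)+\rho s(u)s(v)\big(\omega(\xi-\eta)-W\big).$$
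For $k=k_\rho-\rho\omega$, the measure $k/4-k''$ has total variation $O(\rho)$. So the first summand has norm $O(\rho)$ by \eqref{eq:fourier}. The mixed derivative of the second summand is $O(\tau)$ on $\Sigma$. On the rest of the square $|\xi|,|\eta|\leq L$ it equals $\rho s'(u)s'(v)$, which is at most $\tau/4$ in absolute value. Elsewhere it is zero. Hence
$$\|(1-W)D^*\|\leq\tfrac12\rho L+O(\rho\sqrt{bL}).$$
Both $L/b$ and $\sqrt{bL}$ equal $L^{2/3}$. We put the first two terms of \eqref{eq:three} into $N$.

\emph{Step 4: the operators $P$ and $\tilde P$.} Let $e_1=(1-\varepsilon)\partial_u\partial_v(w_1D_1)$. It vanishes outside $\Omega_1$, and the estimates of Step 2, including \eqref{eq:cross}, give
$$-K_0(1+\tau\one_\Sigma)\leq e_1\leq K_0\big(1+\sqrt{\delta/u}+\tau\big)$$
for an absolute constant $K_0$. Define
$$p_1=e_1+K_0\tau\one_{\Sigma\cap\Omega_1}+K_0\one_{\{u\leq\rho\}}\geq0.$$
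The last summand annihilates functions of mean zero. The middle summand has operator norm $O(\rho L^{2/3})$, and we subtract it from $N$. Do the same for the other regions. Then $\Omega_1$ and $\Omega_2$ give $P$, and $\Omega_3$ and $\Omega_4$ give $\tilde P$. It remains to verify \eqref{eq:P} for $p_1$.

We use $\int_0^vdt/s(t)\leq\pi\sqrt v$. On $\Omega_1$ we have $v\leq u/\rho^2$ and $u\leq\min(v,1-v)\leq2s(v)^2$. Therefore
$$\int\tau\one_{\Omega_1}\,dv\leq K,\qquad\int\tau\one_{\Omega_1}\,du\leq K\rho.$$
Together with $\int e_1\,dv=0$ and $\int_0^\rho\sqrt{\delta/u}\,du\leq2\rho$, this proves the first two bounds.

For the third, let $g=\one_{[0,v]}-v$. The kernel $e_1$ maps $g$ to $(1-\varepsilon)\partial_u(w_1D_1)(\cdot,v)$. This function vanishes for $u>\rho$ and is bounded in absolute value by $\gamma+KD_1/u$. By Hardy's inequality and \eqref{eq:column}, its norm is at most $K\rho\sqrt b\,s(v)$. Next, for fixed $\eta$, the set $\Sigma\cap\Omega_1$ has length at most $3b$ in $\xi$. So by Minkowski's inequality, $\tau\one_{\Sigma\cap\Omega_1}$ maps $g$ to a function of norm at most
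$$\rho\sqrt{3b}\int_0^1\frac{|g(t)|}{s(t)}\,dt\leq K\rho\sqrt b\,s(v).$$
Since $b=L^{1/3}$, the third bound follows.
\end{proof}

\section{CMC, partial orders and polynomial decay}

For the generalized CMC of \cite{EG}, even Theorem~\ref{thm:all} fails. Call an alphabet \emph{unordered} if no two of its elements are comparable. Every function on such an alphabet is monotone.

\begin{example}\label{ex:parity}
Let $k\geq2$. Let $Y$ be uniform on $\{-1,1\}^k$ with the product order, and let $X$ be the product of the bits of $Y$, with an unordered alphabet. For monotone $g$, the discrete derivative in each bit $j$ is non-negative. So its Fourier coefficients satisfy the standard bound $|\hat g(\{1,\dots,k\})|\leq\hat g(\{j\})$. Hence $\Var g\geq(k+1)\E[Xg(Y)]^2$, that is, $\rho_r(X;Y)\leq(k+1)^{-1/2}$.

Take $d$ i.i.d.\ copies. Let $f=X_1\cdots X_d$, and let $g$ be the sum of all $kd$ bits plus their product. Then $g$ is monotone, $f$ has pure degree $d$, and
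$$\Cov(f,g)=1,\qquad S_\theta(f)=\theta^d,\qquad S_\theta(g)\leq\Var g=kd+1.$$
So \eqref{eq:main} fails for every $\theta<1$ once $d$ is large. By the choice of $k$, the CMC can be made arbitrarily small.
\end{example}

When one side is unordered, this example is extremal.

\begin{theorem}\label{thm:poset}
Let $(X_i,Y_i)$ be independent pairs on finite alphabets, where each $X_i$ is unordered and each $Y_i$ is partially ordered. Suppose $\rho_r(X_i;Y_i)\leq\rho$ for all $i$, where $0<\rho<1$. Let $d\geq1$. If $f^{=j}=0$ for $1\leq j<d$ and $g$ is monotone, then
$$\Cov(f(X^n),g(Y^n))\leq\frac{\rho}{\sqrt{\rho^2+d(1-\rho^2)}}\sqrt{\Var f\,\Var g}.$$
The constant is attained for every $d$ whenever $\rho^{-2}\geq3$ is an integer.
\end{theorem}
\begin{proof}
Let $h=\E[g|X^n]$ and $g_i=\E[g|X^n,Y_i]$. Write $\E_i$, $\Var_i$ and $\Cov_i$ for moments conditional on $(X_j)_{j\neq i}$. Under this conditioning, $g_i$ is a monotone function of $Y_i$, and $h$ is its conditional expectation given $X_i$. Thus $\Var_ih=\Cov_i(h,g_i)\leq\rho\sqrt{\Var_ih\,\Var_ig_i}$, which gives
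$$\Var_ih\leq\rho^2\Var_ig_i=\rho^2\big(\Var_ih+\E_i[(g_i-h)^2]\big).$$
Given $X^n$, the $Y_i$ are independent, and the functions $g_i-h$ are the degree-one components of $g$. Therefore
$$(\rho^{-2}-1)\sum_i\E\Var_ih\leq\sum_i\E[(g_i-h)^2]\leq\E[(g-h)^2]=\Var g-\Var h.$$
Since $\sum_i\E\Var_ih=\sum_jj\,\E[(h^{=j})^2]$, this reads
$$\sum_{j\geq1}\big(1+j(\rho^{-2}-1)\big)\E[(h^{=j})^2]\leq\Var g.$$
Now apply Cauchy--Schwarz to $\Cov(f,g)=\sum_{j\geq d}\E[f^{=j}h^{=j}]$. Example~\ref{ex:parity} with $k=\rho^{-2}-1$ gives equality.
\end{proof}

We do not know whether there is any decay with the degree when both sides carry arbitrary partial orders.

\end{document}
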